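# Sharp efficiency of elliptic spatial scan statistics for convex clusters in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The windows of a spatial scan test rarely match the shape of the true cluster. We determine the worst-case loss of elliptic windows over convex clusters in the plane. The answer follows from a geometric theorem: every planar convex body has an affine image that meets each disc centered at the origin in at least as much area as the centered equilateral triangle of the same area does. One image serves all radii.

Consider Poisson counts on increasingly fine maps, with an asymptotically uniform population and a convex cluster of constant relative risk away from the boundary. For each cluster area and relative risk, triangles minimize the Bahadur efficiency of the elliptic scan. The minimum tends to $0.675\ldots$ for small clusters and weak signals. The detected ellipses share a common core under all window size limits of at least 61% of the cluster area. Among nonincreasing elliptically contoured weights, the best worst-case local efficiency for small clusters is $2\sqrt3\log 2/\pi=0.764\ldots$, and we give the weight that attains it.

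*Keywords:* affine position; alternation; Bahadur efficiency; convex clusters; misspecification; spatial scan statistics

## 1. Introduction

The spatial scan test [16] searches a collection of regular windows for an excess of disease cases. The windows are usually circles or ellipses [17], while real clusters have other shapes. This mismatch has motivated flexible windows [21] and smooth weights [13], which are mostly compared by simulation. Exact detection thresholds and power functions are known when the collection contains the true cluster or approximates it closely [2, 20, 22].

Zhang and Lin [23] allowed the true cluster to lie outside the collection. On a fixed map, they showed that the detected cluster asymptotically maximizes the expected loglikelihood, and they expressed the local power through a Gaussian random field. Their results do not say how good the best candidate is. They also raised the question of whether a scan that is repeated with different size limits points to the same core area. We answer both questions for elliptic windows and convex clusters.

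Let $D\subset\mathbb R^2$ be a study region of area $|D|=1$, divided into $m$ units. Unit $i$ has centroid $x_i\in D$, at-risk population $n_i>0$ and count $Y_i$. The true cluster is $C_T=\{i:x_i\in K\}$ for a convex body $K\subset D$, that is, a compact convex set with nonempty interior. The counts are independent, with

$$Y_i\sim\mathrm{Poisson}\big(\theta n_i(1+\nu I_{x_i\in K})\big).\tag{1.1}$$

The null hypothesis is $\nu=0$.

Put $Y=\sum_iY_i$, $n=\sum_in_i$ and $P_m=\sum_i(n_i/n)\delta_{x_i}$. For a window $E$, let $Y_E=\sum_{x_i\in E}Y_i$. Write

$$d(y,p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p},\qquad d_+(y,p)=d(y,p)I_{y>p}.$$

The scan statistic for a hot spot is

$$\log\Lambda=\max_{E\in\mathcal E}\log\Lambda_E,\qquad \log\Lambda_E=Y\,d_+\big(Y_E/Y,P_m(E)\big),\tag{1.2}$$

where $\mathcal E$ is a collection of ellipses. Its $p$-value $\hat p$ is computed conditionally on $Y$. We compare it with the $p$-value $p_T$ of the oracle binomial test, which knows $K$.

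For a uniform population, this comparison depends on how much of $K$ an ellipse of given area can cover. The two extreme cases are classical. The largest ellipse inside $K$ has area at least $\pi|K|/(3\sqrt3)$, and the smallest ellipse containing $K$ has area at most $4\pi|K|/(3\sqrt3)$. These are the planar cases of the inequalities of Ball [5] and Barthe [6].

The scan selects an ellipse between these extremes. Such maximal intersection ellipsoids were introduced by Artstein-Avidan and Katzin [3], and Bochi [8] proved their uniqueness for symmetric planar bodies. Milman's theorem [18] bounds the covered fraction from below, with an unspecified constant. To our knowledge, the sharp bound was not known for any area strictly between the extremes.

Our results are as follows.

- Every planar convex body has an affine image that covers each centered disc at least as well as the equilateral triangle of the same area (Theorem 2.1). This gives the sharp bound at every area, with all equality cases.
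- Under conditions (a)–(d) below, triangles minimize the Bahadur efficiency of the elliptic scan (Theorem 2.2). The minimum is at least $0.675-(1+\nu/3)|K|$ when windows of area $|K|$ are allowed.
- Under the same conditions, the detected ellipses contain a fixed neighborhood of the centroid of $K$, simultaneously for all size limits of at least $0.605|K|$ (Theorem 2.3).
- For small convex clusters, an explicit weight has the best worst-case local efficiency among nonincreasing elliptically contoured weights (Theorem 2.4).

For centrally symmetric clusters, the square replaces the triangle and the constants improve.

The proof finds two concentric homothetic ellipses that the boundary of $K$ touches alternately six times. Alternation on an annulus goes back to Bonnesen [10], who obtained four contacts by translating circles. For symmetric bodies, the corresponding affine positions were studied by Behrend [7] and Ader [1]; see [12] for recent extensions. Without symmetry the center of the ellipses must also be chosen, and we do this by a fixed point argument.

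Section 2 contains the statements and proofs. Section 3 gives numerical values, and Section 4 discusses the scope of the results.

## 2. Main result

We treat two cases together. In the case $k=3$, $K$ is any planar convex body. In the case $k=4$, $K$ is centrally symmetric.

Let $B$ be the closed unit disc and $\Delta_k$ a regular $k$-gon circumscribed about $B$. Its area is $|\Delta_k|=k\tan(\pi/k)$ and its circumradius is $R_k=\sec(\pi/k)$. All affine maps are invertible.

The statistical results use the following conditions as $m\to\infty$.

(a) $P_m$ converges weakly to Lebesgue measure on $D$.

(b) The body $K$, its area $\kappa=|K|<1$ and the excess risk $\nu>0$ are fixed.

(c) $\mathcal E$ consists of all ellipses $E\subset D$ with $|E|\le\bar v$, where $0<\bar v<1$. The region $D$ contains the ellipse $A^{-1}(R_kB)$ for some map $A$ as in Theorem 2.1.

(d) $\log m=o(\mathbb EY)$.

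The last part of (c) keeps the cluster away from the boundary. It holds whenever $K+K-K\subset D$, because Theorem 2.1 gives $R_kB\subset 2AK$. Section 2.1 uses none of these conditions.

### 2.1. Comparison with the triangle

If the origin is interior to $K$, let $\rho(t)$ be the distance from the origin to $\partial K$ in the direction with angle $t$.

**Lemma 2.1.** *If $aB\subset K$ with $a>0$, then $\gamma(t)=\arccos(a/\rho(t))$ is 1-Lipschitz.*

**Proof.** Fix $t'$. The body $K$ contains the two segments from the boundary point in direction $t'$ that are tangent to $aB$. They have polar equation $r=a/\cos(\gamma(t')-|t-t'|)$ for $|t-t'|\le\gamma(t')$. Hence $\gamma(t)\ge\gamma(t')-|t-t'|$ in this range. The inequality is trivial outside it. □

We call $K$ *alternating* if the origin is interior to $K$ and there are angles $t_1<\dots<t_{2k}<t_1+2\pi$ at which $\rho$ takes its global minimum $a$ and its global maximum $b$ in turn. By Lemma 2.1, each of the $2k$ resulting arcs has length at least $\arccos(a/b)$. Therefore

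$$b\le R_ka.\tag{2.1}$$

**Lemma 2.2.** *Some affine image of $K$ is alternating.*

**Proof.** Ellipses are trivial. Assume first that $K$ is strictly convex and is not an ellipse. Place the origin in its interior, and at its center if $k=4$.

Let $\mathcal Q$ be the set of polynomials $Q$ of degree at most two with $0\le Q\le1$ on $\partial K$. If $k=4$, admit only even polynomials. No nonzero polynomial of degree at most two vanishes on $\partial K$, so $\mathcal Q$ is compact and convex. Its members have a common Lipschitz constant $L$ on $K$.

*Step 1: an extremal polynomial.* Let $z$ be interior to $K$, with $z=0$ if $k=4$. Let $N(z)$ be the set of $Q\in\mathcal Q$ that minimize $Q(z)$, and take $Q\in N(z)$. For small $c,\delta>0$, the polynomial $c(|x-z|^2-\delta^2)$ belongs to $\mathcal Q$. Hence $Q(z)<0$. Both contact sets

$$I=\{x\in\partial K:Q(x)=0\},\qquad O=\{x\in\partial K:Q(x)=1\}$$

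are nonempty. Otherwise we could lower $Q(z)$ by subtracting a constant or by multiplying by a factor larger than one.

The minimum of $Q$ over $K$ is negative, so it is attained at an interior point. The Hessian of $Q$ is therefore positive semidefinite. If it were singular, $Q$ would be a negative constant along a line that meets $\partial K$, which is impossible. Thus $Q$ has a unique minimum point, which is interior to $K$, and its level curves are concentric homothetic ellipses.

*Step 2: the choice of $z$.* We show that $z$ and $Q\in N(z)$ can be chosen with

$$z\in\operatorname{conv}O.\tag{2.2}$$

If $k=4$, this follows from $O=-O$.

Let $k=3$. Put $K_\varepsilon=(1-\varepsilon)K$, and let $\pi_\varepsilon$ be the nearest point projection onto $K_\varepsilon$. For $Q\in\mathcal Q$, let $M(Q)$ be the convex hull of the maximum points of $Q$ on $\partial K$. The correspondence

$$(z,y,Q)\mapsto\{\pi_\varepsilon(y)\}\times M(Q)\times N(z)$$

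on the compact convex set $K_\varepsilon\times K\times\mathcal Q$ has nonempty convex values and a closed graph. By Kakutani's theorem [15], it has a fixed point. Thus $z=\pi_\varepsilon(y)$, $Q\in N(z)$ and $y\in\operatorname{conv}O$.

It remains to show that $y=z$ when $\varepsilon$ is small. By strict convexity and compactness, there is $\eta>0$ with the following property. If $e$ is an outer unit normal of $K$ at $z_0\in\partial K$, then

$$\langle x-z_0,e\rangle\le-\eta\qquad\text{for all }x\in K\text{ with }|x-z_0|\ge 1/(2L).$$

Choose $\varepsilon$ with $\varepsilon\operatorname{diam}K<\min\{\eta,1/(2L)\}$, and suppose $y\ne z$. Then $e=(y-z)/|y-z|$ is an outer normal of $K$ at $z_0=z/(1-\varepsilon)$, and $|z-z_0|\le\varepsilon\operatorname{diam}K$.

Every $x\in O$ satisfies $Q(x)-Q(z)>1$, so $|x-z|>1/L$ and $|x-z_0|>1/(2L)$. Consequently,

$$\langle x-z,e\rangle\le-\eta+|z-z_0|<0.$$

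Taking convex combinations gives $\langle y-z,e\rangle<0$, a contradiction. This proves (2.2).

*Step 3: alternation.* We claim that at least $k$ components of $\partial K\setminus O$ meet $I$. Suppose not. Then one or two components meet $I$. Indeed, when $k=4$ the components occur in opposite pairs, so three is impossible.

In each such component, choose a closed arc whose interior contains all points of $I$ in that component. Let $\ell_j$ be an affine function that vanishes at the ends of the $j$th arc and is negative on its interior. By strict convexity, $\ell_j$ is positive on the rest of $\partial K$. If $k=4$, choose the arcs to be opposite and take $\ell_2(x)=\ell_1(-x)$.

The product $P=\prod_j\ell_j$ has degree at most two, and it is even if $k=4$. It is negative on $I$ and positive on $O$. Each $\ell_j$ is positive on $O$, so (2.2) gives $P(z)>0$.

On $\partial K$, we have $P<0$ near $I$ and $P>0$ near $O$, while $Q$ is bounded away from $0$ and $1$ elsewhere. Hence $Q-sP\in\mathcal Q$ for small $s>0$. This contradicts the minimality of $Q(z)$ and proves the claim.

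There are therefore $2k$ points around $\partial K$ that lie in $I$ and $O$ in turn. An affine map that sends the level curves of $Q$ to circles about the origin makes $K$ alternating.

*Step 4: general bodies.* Approximate $K$ in the Hausdorff metric by strictly convex bodies $K_j$ that are not ellipses and are symmetric if $k=4$. Choose $A_j$ so that $A_jK_j$ is alternating with minimal radius one. By (2.1), $B\subset A_jK_j\subset2B$. Thus the coefficients of $A_j$ and $A_j^{-1}$ are bounded.

Along a subsequence, $A_j$ converges to an affine map $A$, the radial functions converge uniformly, and the $2k$ contact angles converge. The radial function of $AK$ takes its minimum and maximum in turn at the limiting angles. Consecutive angles are distinct unless $AK$ is a disc. In either case $AK$ is alternating. □

The next lemma is a special case of the moment lemma of Fejes Tóth [11]. We include a proof by Steiner symmetrization.

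**Lemma 2.3.** *If $S$ is an affine image of $\Delta_k$ with $|S|=|\Delta_k|$, then $|S\cap rB|\le|\Delta_k\cap rB|$ for every $r>0$.*

**Proof.** As the diameter of $S$ tends to infinity, its width and $|S\cap rB|$ tend to zero. Hence the maximizers of $|S\cap rB|$ form a nonempty compact set. Choose one that minimizes $\int_S|x|^2dx$.

Apply Steiner symmetrization about a line through the origin that is perpendicular to a side of $S$ or, if $k=4$, to a diagonal. The result is again a triangle or a parallelogram, respectively, of the same area. Its intersection with $rB$ is no smaller. Its second moment is strictly smaller unless $S$ is already symmetric about the line. Thus $S$ is symmetric about all these lines, and it is a rotation of $\Delta_k$. □

**Theorem 2.1.** *Let $K$ be a planar convex body, centrally symmetric if $k=4$. There is an affine map $A$ with $|AK|=|\Delta_k|$ such that*

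$$|AK\cap rB|\ge|\Delta_k\cap rB|\qquad\text{for all }r>0.\tag{2.3}$$

*In particular, $B\subset AK\subset R_kB$. Unless $K$ is an affine image of $\Delta_k$, the inequality is strict for every $r\in(1,R_k)$.*

**Proof.** By Lemma 2.2 and a dilation, we may assume that $K$ is alternating and $|K|=|\Delta_k|$. Let $a=\min\rho$ and $b=\max\rho$. Let $F(s)$ be the length of $\{t\in[0,2\pi):\rho(t)\le s\}$. Then

$$|K\cap rB|=\int_0^r\big(2\pi-F(s)\big)s\,ds.\tag{2.4}$$

The corresponding function for $c\Delta_k$ vanishes for $s<c$ and equals

$$F_c(s)=\min\{2\pi,\,2k\arccos(c/s)\},\qquad s\ge c.$$

On each of the $2k$ arcs between the contact angles, the function $\gamma$ of Lemma 2.1 takes every value in $[0,\arccos(a/b)]$. A 1-Lipschitz function does not increase Lebesgue measure. Therefore

$$F(s')-F(s)\ge2k\big[\arccos(a/s')-\arccos(a/s)\big],\qquad a\le s<s'\le b.\tag{2.5}$$

Since $F(b)=2\pi$, it follows that $F\ge F_a$ everywhere. By (2.4), $|K|\le a^2|\Delta_k|$, so $a\ge1$.

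Suppose $a=1$. Then $F=F_1$ almost everywhere, so $b=R_k$. Each of the $2k$ arcs has length at least $\pi/k$, and hence exactly $\pi/k$. The tangents to $B$ at the $k$ minimum points support $K$ and bound a rotation of $\Delta_k$. Since the areas agree, $K$ is this polygon, and equality holds in (2.3).

Suppose $a>1$, and put $G=F_1-F$. The derivative

$$\frac{d}{ds}\arccos(c/s)=\frac{c}{s\sqrt{s^2-c^2}}$$

is strictly increasing in $c\in(0,s)$. By (2.5), $G$ is strictly decreasing on $[a,b]$. It is positive on $(1,a)$, where $F=0$. It equals $F_1-2\pi$ on $[b,\infty)$.

Put $R=\max\{b,R_k\}$. These facts give a point $s_0\in[a,b]$ such that $G>0$ on $(1,s_0)$ and $G<0$ on $(s_0,R)$. Moreover, $G=0$ outside $[1,R]$. Thus

$$H(r)=|K\cap rB|-|\Delta_k\cap rB|=\int_0^rG(s)s\,ds$$

increases strictly on $[1,s_0]$ and decreases strictly on $[s_0,R]$. We have $H(1)=0$, and $H(R)=0$ because the areas agree. Hence $H>0$ on $(1,R)$ and $H=0$ elsewhere.

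The two inclusions follow from (2.3) at $r=1$ and $r=R_k$. □

Define the coverage function $g_k(u)=|\Delta_k\cap rB|/|\Delta_k|$, where $\pi r^2=u|\Delta_k|$. Put $u_k=\pi/|\Delta_k|$. Then $g_k(u)=u$ for $u\le u_k$, and $g_k(u)=1$ for $u\ge u_kR_k^2$. In between,

$$u=\frac{u_k}{\cos^2\alpha},\qquad g_k(u)=u\Big[1-\frac k\pi(\alpha-\sin\alpha\cos\alpha)\Big],\qquad0\le\alpha\le\frac\pi k.\tag{2.6}$$

The function $g_k$ is continuously differentiable, with $g_k'(u)=1-k\alpha/\pi$ in this range. Theorem 2.1 and Lemma 2.3 give the following.

**Corollary 2.1.** *For every $u>0$, the maximum over ellipses satisfies*

$$\max_{|E|=u|K|}\frac{|K\cap E|}{|K|}\ge g_k(u).$$

*Equality holds for affine images of $\Delta_k$. If $u_k<u<u_kR_k^2$, it holds only for them.*

Theorem 2.1 is stronger than this corollary because $A$ does not depend on $r$. Its two inclusions give the planar bounds of Ball and Barthe, and John's bound [14] on the distance to the disc, with a single pair of concentric ellipses. Integration over $r$ gives $\int_{AK}|x|^2dx\le\int_{\Delta_3}|x|^2dx$ for $k=3$. This recovers the classical fact that triangles maximize the isotropic constant in the plane (see [9]).

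### 2.2. Efficiency and location under a fixed alternative

A window of area $v$ that covers area $g$ of $K$ has limiting share of cases $(v+\nu g)/(1+\nu\kappa)$. Define

$$J(g,v)=d_+\Big(\frac{v+\nu g}{1+\nu\kappa},\,v\Big),\qquad0\le g\le\min\{v,\kappa\}.$$

This function is positive exactly when $g>\kappa v$.

**Lemma 2.4.** *Where $J$ is positive, it is strictly increasing in $g$ and strictly decreasing in $v$. The function $v\mapsto J(v,v)$ has a positive derivative on $(0,\kappa)$.*

**Proof.** Put $h(z)=(1+z)\log(1+z)-z$. For $g>\kappa v$, direct substitution gives

$$(1+\nu\kappa)J(g,v)=v\,h\Big(\frac{\nu g}v\Big)+(1-v)\,h\Big(\frac{\nu(\kappa-g)}{1-v}\Big)-h(\nu\kappa).\tag{2.7}$$

Let $\theta_1=1+\nu g/v$ and $\theta_0=1+\nu(\kappa-g)/(1-v)$, so that $\theta_1>\theta_0\ge1$. The partial derivatives of the right side in $g$ and $v$ are

$$\nu\log(\theta_1/\theta_0)>0\qquad\text{and}\qquad\log(\theta_1/\theta_0)-(\theta_1-\theta_0)<0.$$

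When $g=v$, we have $\theta_1=1+\nu$, and their sum is $\theta_1\log(\theta_1/\theta_0)-\theta_1+\theta_0>0$. □

**Lemma 2.5.** *Assume (a), (b) and (d). Then*

$$\sup_E\big|Y^{-1}\log\Lambda_E-J(|K\cap E|,|E|)\big|\xrightarrow{P}0,$$

*where $E$ ranges over all ellipses in $D$ and the set $K$ itself.*

**Proof.** Given $Y$, the count $Y_E$ is binomial with success probability

$$q=\frac{P_m(E)+\nu P_m(K\cap E)}{1+\nu P_m(K)}.$$

Write $p=P_m(E)$ and $\hat q=Y_E/Y$. If $p\in\{0,1\}$, then $\hat q=q=p$ and all divergences below vanish.

Ellipses are sublevel sets of a six-dimensional space of functions. By Sauer's lemma, they cut out at most $(m+1)^6$ sets of units. The Chernoff bound gives $P(Yd(\hat q,q)>x\mid Y)\le2e^{-x}$ for each of these sets. Since $Y/\mathbb EY\xrightarrow{P}1$, condition (d) implies $\sup_Ed(\hat q,q)\xrightarrow{P}0$. By Pinsker's inequality, $\sup_E|\hat q-q|\xrightarrow{P}0$ as well.

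The log odds ratio $\omega=\log[q(1-p)/(p(1-q))]$ satisfies $|\omega|\le\log(1+\nu)$, and

$$d(\hat q,p)=d(q,p)+d(\hat q,q)+(\hat q-q)\omega.$$

Hence $d(\hat q,p)-d(q,p)\xrightarrow{P}0$ uniformly in $E$.

On the closure of the set of pairs $(q,p)$ with $|\omega|\le\log(1+\nu)$, the function $d$ is uniformly continuous and vanishes on the diagonal. If $I_{\hat q>p}\ne I_{q>p}$, then $|q-p|\le|\hat q-q|$, so both divergences are uniformly small. Thus the convergence also holds for $d_+$.

Finally, weak convergence to an absolutely continuous law is uniform over convex sets [19]. Therefore $p$ and $q$ converge to their limits uniformly in $E$. Uniform continuity completes the proof. □

**Theorem 2.2.** *Assume (a)–(d). Then*

$$\frac{\log\hat p}{\log p_T}\xrightarrow{P}e(K):=\frac{\sup_{E\in\mathcal E}J(|K\cap E|,|E|)}{J(\kappa,\kappa)},$$

*and*

$$e(K)\ge e_k(\kappa,\nu):=\max_{0<u\le\bar v/\kappa}\frac{J(\kappa g_k(u),\kappa u)}{J(\kappa,\kappa)}.\tag{2.8}$$

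*Equality holds if $K$ is a triangle ($k=3$) or a parallelogram ($k=4$). If $\bar v>u_k\kappa$, it holds only in these cases.*

**Proof.** We have

$$\frac{1}{(Y+1)\Lambda}\le\hat p\le\frac{(m+1)^6}{\Lambda}.$$

The upper bound follows from the Chernoff and union bounds. For the lower bound, fix a window that attains the observed maximum. The $p$-value is at least the null probability that this window has exactly its observed count. A binomial variable with parameters $(Y,p)$ equals $j$ with probability at least $(Y+1)^{-1}e^{-Yd(j/Y,p)}$, which gives the bound. Both bounds are trivial if $\Lambda=1$.

By (d) and Lemma 2.5, $-Y^{-1}\log\hat p$ converges in probability to the numerator of $e(K)$. The same argument with the single window $K$ gives $-Y^{-1}\log p_T\xrightarrow{P}J(\kappa,\kappa)$.

Let $\phi(u)=J(\kappa g_k(u),\kappa u)$. By Lemma 2.4, $\phi'>0$ for $u\le u_k$ and $\phi'<0$ for $u\ge u_kR_k^2$, wherever $\kappa u<1$. At the two endpoints we use $g_k'(u_k)=1$ and $g_k'(u_kR_k^2)=0$. Thus the maximum in (2.8) is attained at some $u<u_kR_k^2$. Moreover, $u>u_k$ if $\bar v>u_k\kappa$.

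Take $r$ with $\pi r^2=u|\Delta_k|$. Then $r<R_k$, so $E=A^{-1}(rB)$ belongs to $\mathcal E$ by (c). It has area $\kappa u$, and $|K\cap E|\ge\kappa g_k(u)$ by Theorem 2.1. Monotonicity in $g$ proves (2.8), and the strict case of Theorem 2.1 gives the last assertion.

If $K$ is an affine image of $\Delta_k$, Lemma 2.3 gives $|K\cap E|\le\kappa g_k(|E|/\kappa)$ for every ellipse. Equality in (2.8) follows. □

The limit $e(K)$ is the Bahadur efficiency [4]: the scan needs asymptotically $1/e(K)$ times as many cases as the oracle to reach the same small $p$-value.

If windows may cross the boundary of $D$, with the size limit imposed on $|E\cap D|$, then (2.8) holds without the boundary restriction in (c). Clipping a window lowers $v$ and leaves $g$ unchanged, so Lemma 2.4 applies.

**Corollary 2.2.** *Let $\alpha_k$ solve $2\alpha+\sin2\alpha=2\pi/k$, and put*

$$e_k^*=\frac{4k\sin^2\alpha_k}{\pi\tan(\pi/k)},\qquad e_3^*=0.6751\ldots,\qquad e_4^*=0.8311\ldots.$$

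*If $\bar v\ge\kappa$, then $e_k(\kappa,\nu)\ge e_k^*-(1+\nu/3)\kappa$. For fixed $\bar v$, we also have $\lim_{\nu\to0}\lim_{\kappa\to0}e_k(\kappa,\nu)=e_k^*$.*

**Proof.** By (2.6), the derivative of $g_k(u)^2/u$ has the sign of $\pi/k-\alpha-\sin\alpha\cos\alpha$. Its maximum is therefore attained at $\alpha_k$, and substitution gives the value $e_k^*$. The maximizing values of $u$ are $0.871\ldots$ and $0.938\ldots$, both less than one.

The first bound is trivial if $\kappa\ge e_k^*$. Otherwise $g_k(u)/u\ge e_k^*>\kappa$ at the maximizing $u$, so (2.7) applies. The formula

$$h(z)=z^2\int_0^1\frac{1-t}{1+tz}\,dt$$

shows that $h(z)/z^2$ is decreasing. With Jensen's inequality, it also gives $z^2/(2+2z/3)\le h(z)\le z^2/2$. Dropping the middle term of (2.7), we obtain

$$(1+\nu\kappa)J(\kappa g_k(u),\kappa u)\ge e_k^*\kappa h(\nu)-h(\nu\kappa).$$

Also $(1+\nu\kappa)J(\kappa,\kappa)\le\kappa h(\nu)$ and $h(\nu\kappa)\le(1+\nu/3)\kappa^2h(\nu)$. This proves the bound.

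As $\kappa\to0$, the last two terms of (2.7) are $O(\kappa^2)$, uniformly for $u\in[u_k,u_kR_k^2]$. Hence

$$\lim_{\kappa\to0}e_k(\kappa,\nu)=\max_{u_k\le u\le u_kR_k^2}\frac{u\,h(\nu g_k(u)/u)}{h(\nu)}.\tag{2.9}$$

Letting $\nu\to0$ gives $e_k^*$. □

We now turn to repeated scans with different size limits. Let $c_K$ be the centroid of $K$, and recall that $u_3=\pi/(3\sqrt3)=0.6045\ldots$.

**Theorem 2.3.** *Assume (a), (b) and (d), and let $\varepsilon>0$. With probability tending to one, the following holds simultaneously for all size limits $\bar v\in[u_3\kappa,1)$. Every ellipse $\hat E$ that maximizes $\Lambda_E$ over $E\subset D$ with $|E|\le\bar v$ satisfies*

$$|K\cap\hat E|\ge(u_3-\varepsilon)\kappa\qquad\text{and}\qquad\hat E\supset c_K+\tfrac1{18}(K-c_K).$$

**Proof.** We may assume $\varepsilon\le10^{-4}$. By Theorem 2.1, $K$ contains an ellipse $E_0$ of area $u_3\kappa$. This ellipse is admissible for all the limits considered.

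If $g=|K\cap E|<(u_3-\varepsilon)\kappa$, Lemma 2.4 gives

$$J(g,|E|)\le J\big((u_3-\varepsilon)\kappa,(u_3-\varepsilon)\kappa\big)<J(u_3\kappa,u_3\kappa).$$

By Lemma 2.5, with probability tending to one, every such $E$ has $\Lambda_E<\Lambda_{E_0}$. This proves the first assertion.

Let $x=c_K+(y-c_K)/18$ with $y\in K$. The body $K'=\frac{17}{18}K+\frac1{18}y$ lies in $K$ and has centroid $x$. By the Winternitz–Grünbaum inequality, a half-plane containing the centroid of a planar convex body contains at least $4/9$ of its area.

If $x\notin\hat E$, some half-plane containing $x$ misses $\hat E$. Then

$$|K\cap\hat E|\le\Big[1-\frac49\Big(\frac{17}{18}\Big)^2\Big]\kappa<0.6036\,\kappa,$$

which contradicts the first assertion. □

### 2.3. Local efficiency and the optimal weight

Under local alternatives on a fixed map, the standardized statistic for a candidate is asymptotically normal with variance one. By [23, equation (2.10)], its mean is the oracle mean multiplied by the correlation, under $P_m$, between the indicators of the candidate and of $C_T$. The same calculation applies to the score statistic of a weighted window. Thus the squared correlation measures the fraction of the oracle noncentrality that a window retains.

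Let $w:[0,\infty)\to[0,\infty)$ be nonincreasing, with $0<\|w\|^2=\int w(|x|)^2dx<\infty$. Define the *local efficiency* of $w$ by

$$\mathrm{eff}_w(K)=\sup_{A\text{ affine}}\frac{\big(\int_Kw(|Ax|)\,dx\big)^2}{|K|\int_{\mathbb R^2}w(|Ax|)^2dx}.\tag{2.10}$$

For bounded and compactly supported $w$, the ratio in (2.10) is the limit of the squared correlation when the cluster and the window shrink by a common factor toward one point. This holds for any population density that is continuous and positive at that point. Ordinary elliptic windows correspond to $w=I_{[0,1]}$.

Let $w_k(r)$ be the fraction of the circle of radius $r$ that lies in $\Delta_k$:

$$w_k(r)=\begin{cases}1,&r\le1,\\ 1-\dfrac k\pi\arccos(1/r),&1<r<R_k,\\ 0,&r\ge R_k.\end{cases}$$

**Theorem 2.4.** *For every such $w$, the minimum of $\mathrm{eff}_w(K)$ over planar convex bodies, centrally symmetric if $k=4$, is attained at $\Delta_k$. For $w=I_{[0,1]}$ it equals $e_k^*$. Moreover,*

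$$\max_w\min_K\mathrm{eff}_w(K)=\begin{cases}2\sqrt3\log2/\pi,&k=3,\\ 4\log2/\pi,&k=4.\end{cases}$$

*The maximum is attained exactly when $w(r)=c\,w_k(r/s)$ almost everywhere for some $c,s>0$.*

**Proof.** By a change of variables, the ratio in (2.10) equals

$$\frac{\big(\int_{AK}w(|x|)\,dx\big)^2}{|AK|\,\|w\|^2}.$$

Up to a null set, $w(|x|)$ is an integral of indicators of centered discs. Theorem 2.1 therefore gives, for each $s>0$, an image $AK$ of area $s^2|\Delta_k|$ with $\int_{AK}w\ge\int_{s\Delta_k}w$. This step needs one image that works for all radii. By Lemma 2.3, no image of $\Delta_k$ with this area does better than $s\Delta_k$. Hence

$$\min_K\mathrm{eff}_w(K)=\mathrm{eff}_w(\Delta_k)=\sup_{s>0}\frac{\big(\int w(|x|)\,w_k(|x|/s)\,dx\big)^2}{s^2|\Delta_k|\,\|w\|^2}.\tag{2.11}$$

For $w=I_{[0,1]}$, this is $\max_ug_k(u)^2/u=e_k^*$.

The functions $s^{-1}w_k(|x|/s)$ tend weakly to zero in $L^2$ as $s\to0$ or $s\to\infty$. Thus the supremum in (2.11) is attained. By the Cauchy–Schwarz inequality, it is at most $\|w_k\|^2/|\Delta_k|$, with equality exactly for the stated weights.

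Finally, the set $\{w_k(|x|)>1-k\alpha/\pi\}$ is a disc of radius $\sec\alpha$. Therefore

$$\|w_k\|^2=2k\int_0^{\pi/k}\Big(1-\frac{k\alpha}\pi\Big)\sec^2\alpha\,d\alpha=\frac{2k^2}\pi\log R_k.$$

Division by $|\Delta_k|=k\tan(\pi/k)$ gives the two constants. □

## 3. Numerical illustration

Table 1 evaluates the formulas of Section 2; no simulation is involved. Every entry is a sharp worst-case value. The first column is attained by triangles and the second by parallelograms.

**Table 1.** Worst-case values over convex clusters, rounded to three decimals

| Quantity | Convex | Convex and symmetric |
|---|---|---|
| Area of the largest inscribed ellipse, relative to the cluster | 0.605 | 0.785 |
| Fraction covered by the best ellipse of equal area | 0.818 | 0.909 |
| Area of the smallest covering ellipse, relative to the cluster | 2.418 | 1.571 |
| Local efficiency of ordinary ellipses | 0.675 | 0.831 |
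| Local efficiency of the optimal weight $w_k$ | 0.764 | 0.883 |

For a small convex cluster and a weak signal, ordinary ellipses require at most about 1.48 times as many cases as the oracle. The optimal weight lowers the corresponding noncentrality ratio to about 1.31. Stronger signals do not weaken the small-cluster guarantee for ordinary ellipses: at relative risk two, (2.9) is about $0.695$.

Circular windows have no such guarantee. If $K$ is a $1\times\delta$ rectangle and $E$ is a disc of radius $r$, then $|K\cap E|\le2r\delta$. The ratio $|K\cap E|^2/(|K||E|)$ is then at most $4\delta/\pi$, which tends to zero with $\delta$.

## 4. Conclusion

For convex clusters in the plane, the loss from scanning with ellipses is bounded, and the triangle is the worst case. Under conditions (a)–(d), this limits what any more flexible window can gain in Bahadur efficiency. The detected ellipse also keeps a fixed core as the size limit is varied above $0.605|K|$.

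The results have three restrictions. First, Theorems 2.2 and 2.3 assume a uniform limiting population, a constant risk inside the cluster, and a scan over all centers and shapes. A coarse grid of ellipses can be less efficient. Second, Theorem 2.4 concerns noncentrality, and we have not derived the null distribution of the weighted scan. Third, Lemma 2.2 uses the cyclic order of a planar boundary. We do not know whether the regular simplex satisfies the analogue of Theorem 2.1 in higher dimensions.
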